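# The Sharp Rate at Which Discrete Energy Discrepancy Approaches Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Energy discrepancy trains an energy-based model by perturbing the data instead of sampling from the model. When the perturbation is a heat flow on $S$ states with spectral gap $\lambda$, Schröder et al. (2024) bound the distance of this loss from the maximum-likelihood loss by $\sqrt S e^{-\lambda t}$ times the Kullback-Leibler error of the model. In this work, we determine the best possible coefficient up to universal constant factors, for all $S$, $\lambda$ and $t$. It has order $1$ for $\lambda t\le\frac14\log S$ and order $Se^{-2\lambda t}$ for $\lambda t\ge\log S$. In between, it is $\exp(-(2\sqrt{\lambda t}-\sqrt{\log S})^2)$ divided by an explicit polynomial factor whose degree varies with time. The upper bound rests on an endpoint resolvent estimate for reversible Markov chains, and the lower bound on chains built from a discrete Hardy weight. Finally, we obtain the sharp coefficient for any number of independently perturbed features.

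## 1 Introduction

Energy-based models describe a distribution through an unnormalised density $\exp(-U)$. Their likelihood contains an intractable normalising constant, so likelihood training usually requires Markov chain Monte Carlo. Energy discrepancy (Schröder et al., 2023) avoids this step by comparing the energies of data points with those of perturbed points.

Schröder et al. (2024) carry this loss over to discrete data, using the heat equation on a graph as the perturbation. Their Theorem 1 states that, up to an additive constant, energy discrepancy differs from the maximum-likelihood loss by at most
$$\sqrt S\,e^{-\lambda t}\;\mathrm{KL}(p_{\rm data}\,\|\,p_U).\tag{1}$$
Here $S$ is the number of states, $\lambda$ the spectral gap and $t$ the diffusion time. The coefficient matters because long diffusion times make training noisy, so one wants the shortest time that guarantees a given accuracy. Known inequalities can be combined to reduce it, as we recall in Section 2. However, even the best such combination that we know of turns out to be too large by an unbounded factor, and we know of no matching lower bound.

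In this work, we find the optimal form of (1). Our contributions are as follows: 1) We prove an upper bound with an explicit coefficient $\Psi(S,\lambda t)$ for every reversible perturbation. 2) We show that, for every $S$, $\lambda$ and $t$, some symmetric perturbation attains it up to a universal constant. 3) We extend both bounds to product spaces, where they locate the required diffusion time including a $\log\log S$ correction.

## 2 Preliminaries

Let $\mathcal X$ be a finite set and $p_{\rm data}$ a positive distribution on it. An energy $U:\mathcal X\to\mathbb R$ defines the model $p_U=e^{-U}/Z_U$ and the loss $\mathcal L_{\rm MLE}(U)=-\mathbb E_{p_{\rm data}}\log p_U$. For a Markov kernel $q$ we write $Q\mu(y)=\sum_xq(y|x)\mu(x)$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such factors.

**Definition 1 (Energy discrepancy; Schröder et al., 2023).** With $U_q(y)=-\log\sum_xq(y|x)e^{-U(x)}$, set
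$$\mathrm{ED}_q(p_{\rm data},U)=\mathbb E_{p_{\rm data}}[U]-\mathbb E_{Qp_{\rm data}}[U_q].$$

Let $z_q=\sum_yQp_{\rm data}(y)\log Qp_{\rm data}(y)$, which does not depend on $U$. Since $U_q=-\log(Z_U\,Qp_U)$, we have the identity used by Schröder et al. (2024):
$$\mathcal L_{\rm MLE}(U)+z_q-\mathrm{ED}_q(p_{\rm data},U)=\mathrm{KL}(Qp_{\rm data}\,\|\,Qp_U).\tag{2}$$
Taking $p_U=p_{\rm data}$ shows that $z_q$ is the only possible additive constant in a bound of the form (1). For a given $q$, the best coefficient is therefore
$$\eta(q)=\sup_{\mu\ne\nu}\frac{\mathrm{KL}(Q\mu\,\|\,Q\nu)}{\mathrm{KL}(\mu\,\|\,\nu)}\le1,$$
with the supremum over positive distributions. By continuity, this is the usual KL contraction coefficient of $q$.

Write $H^2(\mu,\nu)=\sum_y(\sqrt{\mu(y)}-\sqrt{\nu(y)})^2$. Ordentlich and Polyanskiy (2022, eq. (2)) prove for every kernel that
$$\tfrac12\max_{x,x'}H^2\big(q(\cdot|x),q(\cdot|x')\big)\le\eta(q)\le\max_{x,x'}H^2\big(q(\cdot|x),q(\cdot|x')\big).\tag{3}$$

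**Heat flows.** We consider $q_t(y|x)=\exp(tR)_{yx}$, where the rate matrix $R$ is irreducible and reversible with stationary distribution $\pi$. We put $S=1/\min_x\pi(x)$. If $\pi$ is uniform, then $R$ is symmetric and $S=|\mathcal X|$. The operator
$$(Ku)(x)=\sum_{y\neq x}R_{yx}\big(u(x)-u(y)\big)$$
is self-adjoint on $L^2(\pi)$, and its smallest nonzero eigenvalue is the gap $\lambda$.

Let $f_x=\mathbf 1_x/\pi(x)-1$, so that $\mathbb E_\pi f_x=0$, $\|f_x\|_1\le2$ and $\|f_x\|_2\le\sqrt S$. The density of $q_t(\cdot|x)$ with respect to $\pi$ is $1+e^{-tK}f_x$. Define the Huber function
$$N(r)=r^2\quad(0\le r\le1),\qquad N(r)=2r-1\quad(r\ge1).$$
Since $(\sqrt{1+v}-1)^2\le N(|v|)\le v^2$ for $v\ge-1$, (3) and the triangle inequality for $H$ give
$$\eta(q_t)\le4\max_x\mathbb E_\pi N(|e^{-tK}f_x|)\le4Se^{-2\lambda t}.\tag{4}$$

**The bound available from earlier work.** For $1<\alpha\le2$ and a density $f_t$ evolving under the heat flow, $\mathbb E_\pi f_t^\alpha-1$ decays at rate at least $4(\alpha-1)\lambda/\alpha$ (Wang, 2004; see Cattiaux et al., 2010). For jump processes, the Stroock-Varopoulos inequality replaces the chain rule in its proof. Combined with (3) and $H^2\le\mathrm{KL}\le(\mathbb E_\pi f_t^\alpha-1)/(\alpha-1)$, this yields
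$$\eta(q_t)\le\frac4{\alpha-1}\,S^{\alpha-1}e^{-4(\alpha-1)\lambda t/\alpha}.\tag{5}$$
We use (5) only as the benchmark for our result.

## 3 Energy Discrepancy and Maximum Likelihood on Discrete Spaces

The optimal coefficient is given by the following function.

**Definition 2.** For $S\ge2$ and $\tau\ge0$, put $\alpha=2\sqrt{\tau/\log S}$ and
$$\Psi(S,\tau)=\begin{cases}1,&\tau\le\frac14\log S,\\[4pt]\dfrac{\exp\big(-(2\sqrt\tau-\sqrt{\log S})^2\big)}{\big(1+(\alpha-1)(2-\alpha)\sqrt\tau\big)^{\alpha}},&\frac14\log S\le\tau\le\log S,\\[10pt]Se^{-2\tau},&\tau\ge\log S.\end{cases}$$

**Theorem 1.** *There are universal constants $c,C>0$ with the following properties.*

*(a) For every reversible rate matrix with gap $\lambda$ and $S=1/\min\pi$, and for all $t\ge0$, $p_{\rm data}$ and $U$,*
$$0\le\mathcal L_{\rm MLE}(U)+z_{q_t}-\mathrm{ED}_{q_t}(p_{\rm data},U)\le C\,\Psi(S,\lambda t)\,\mathrm{KL}(p_{\rm data}\,\|\,p_U).$$

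*(b) For every integer $S\ge2$ and all $\lambda>0$, $t\ge0$, there are a symmetric rate matrix on $S$ states with gap $\lambda$ and distributions $p_{\rm data}\ne p_U$ such that*
$$\mathcal L_{\rm MLE}(U)+z_{q_t}-\mathrm{ED}_{q_t}(p_{\rm data},U)\ge c\,\Psi(S,\lambda t)\,\mathrm{KL}(p_{\rm data}\,\|\,p_U).$$

We always have $\Psi(S,\lambda t)\le Se^{-2\lambda t}$, which is the square of the coefficient in (1). For fixed $\alpha\in(1,2)$, Theorem 1 improves the optimised bound (5) by a factor of order $(\log S)^{\alpha/2}$. Part (b) shows that only a constant factor remains to be gained. For example, at $\lambda t=\frac9{16}\log S$ the coefficients have the following orders.

| Schröder et al. (1) | $L^2$ bound (4) | $L^\alpha$ bound (5) | Theorem 1 (optimal) |
|---|---|---|---|
| $S^{-1/16}$ | $S^{-1/8}$ | $S^{-1/4}$ | $S^{-1/4}(\log S)^{-3/4}$ |

The theorem also applies to misspecified models. Suppose $\hat U$ minimises energy discrepancy over an arbitrary class and $C\Psi<1$. Then $\mathrm{KL}(p_{\rm data}\|p_{\hat U})$ is at most $(1-C\Psi)^{-1}$ times the infimum of the KL error over that class. Theorem 1 is proved in Appendix A.1.

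**Role of reversibility.** Schröder et al. (2024) use reversibility through the bound of Diaconis and Stroock (1991), and it cannot be dropped from (1) or from Theorem 1(a). On $\{0,1\}^n$, let $P$ delete the first bit and append a fair bit, and let $R=P-\mathrm{id}$. Since $P^n$ is the uniform kernel, all nonzero eigenvalues of $R$ equal $-1$. At $t=n/2$, the first bit is one of the initial bits with probability tending to one. Applying (3) to the all-zero and all-one strings gives $\eta(q_t)\to1$, whereas $\sqrt Se^{-t}\to0$.

### 3.1 Data with Many Features

In applications, each of $d$ features is usually perturbed independently, possibly for its own length of time.

**Corollary 1.** *Let $q=\bigotimes_{k=1}^dq^{(k)}_{t_k}$, where feature $k$ has $S_k$ states and a symmetric rate matrix with gap $\lambda_k$. The supremum of $\eta(q)$ over these rate matrices satisfies*
$$\sup\eta(q)\asymp\min\Big\{1,\sum_{k=1}^d\Psi(S_k,\lambda_kt_k)\Big\}.$$
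*In particular, take $d=\lceil S^{1/4}\rceil$ features with common $S,\lambda,t$, and let $\lambda t=\frac9{16}(\log S-\log\log S)+\ell$ with $\ell$ fixed. Then $\sup\eta(q)\asymp\min\{1,e^{-4\ell/3}\}$ for all large $S$.*

By comparison, (1) applied to the product space gives a coefficient below one only for $\lambda t>\frac d2\log S$. Corollary 1 is proved in Appendix A.2.

## 4 Estimating the Contraction Coefficient

We now state the two estimates behind Theorem 1. Time is measured in units of $1/\lambda$ and denoted by $\tau$.

### 4.1 Bounding the Resolvent

For $\alpha\in(1,2)$, put
$$\rho=\frac2\alpha-1,\qquad\kappa=1-\rho^2=\frac{4(\alpha-1)}{\alpha^2}.$$
The decay rate of $L^\alpha$ norms behind (5) is $\kappa$, so this decay gives no uniform control of the resolvent $(K-z)^{-1}$ as $z$ approaches $\kappa$. We obtain such control in the Luxemburg norm
$$\|u\|_{(\delta)}=\inf\{k>0:\mathbb E_\pi N(|u|/k)\le\delta\},\qquad u:\mathcal X\to\mathbb C,$$
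which is the norm needed in (4).

**Proposition 1 (Endpoint resolvent estimate).** *Assume that the gap is at least one. Let $\beta\in(0,\frac12]$ and $\delta>0$ satisfy*
$$b:=\frac{\beta\sqrt\kappa}{2\rho}\le1,\qquad\delta^\rho\le\frac{\rho^2}{36}.$$
*Then, for every $x\in\mathcal X$ and every $z=(1-\beta^2)\kappa+b|y|+\mathrm iy$ with $y\in\mathbb R$,*
$$\|(K-z)^{-1}f_x\|_{(\delta)}\le\frac{22\,S^{1-1/\alpha}}{(\alpha-1)\,\rho^2\,\delta^{1/\alpha}}.$$

The proof is in Appendix A.3. The bound does not deteriorate as $\beta\to0$. Integrating it along the wedge with $\beta^2=1/(\kappa\tau)$ produces the denominator of $\Psi$.

### 4.2 Construction of Slow Perturbations

For the lower bound, we need a chain that stays in a small set for as long as its gap permits.

**Proposition 2 (Slow escape).** *There is a universal $c_1>0$ with the following property. Let $S\ge2$ be an integer, $\tau\ge1$ and $1\le V<S$, and assume $s:=\log V/(4\tau)\le1$. Then there are a symmetric rate matrix on $S$ states with gap at least one, a set $A$ with $|A|\le V$, and a state $x$ such that*
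$$q_\tau(A|x)\ge c_1\,\frac{e^{-\tau(1-s)^2}}{1+s(1-s)\sqrt\tau}.$$

The chain moves along a path whose $j$-th edge has rate about $4j^2$. It has a slow first edge and a clique near the exit, which together keep the bound sharp as $s\to0$. The construction is given in Appendix A.4.

## 5 Related Work

**Energy discrepancy.** The loss and its maximum-likelihood limit are due to Schröder et al. (2023), and are related to the KL contractions of Lyu (2011). The closest work is Schröder et al. (2024), whose setting and identity (2) we adopt. They bound $\eta$ by the Dobrushin coefficient.

**Contraction coefficients.** Our reduction to Hellinger distance is the result of Ordentlich and Polyanskiy (2022). Recent work of Jadhav (2026) and Gao and Guo (2026) studies entropy contraction towards equilibrium, the latter obtaining a rate of order $\lambda/\log S$ without detailed balance. In (2), both arguments of the divergence are arbitrary. Hermon and Peres (2018) characterise entropy mixing times up to constant factors through escape from small sets, the mechanism also used in our lower bound.

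**Semigroups on $L^p$.** The exponential part of our upper bound is already contained in Wang's inequality. Testing a generator against complex powers is classical (Liskevich and Perelmuter, 1995), and Proposition 1 modifies that method. Polynomial corrections to $L^p$ decay are known on symmetric spaces through harmonic analysis (Cowling et al., 1993). Lubetzky and Peres (2016) determine $L^p$ mixing times on Ramanujan graphs, where the walk likewise drifts through exponentially growing volume. Our upper bound assumes no geometric structure.

**Birth-and-death chains.** The weights in our construction are those of the improved Hardy inequality of Keller et al. (2018). We analyse the chain using exponential tilting and the passage-time theorem of Karlin, McGregor and Keilson (see Fill, 2009).

## 6 Conclusion and Limitations

We have determined, up to universal constants and at all times, how well energy discrepancy is guaranteed to approximate maximum likelihood given the number of states and the spectral gap.

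**Limitations:** The constants from our proof are very large, so (4) or (5) is preferable for numerical use. The extremal rate matrix depends on $t$, and particular graphs can converge faster than the worst case. Like (1), our results concern the population loss and do not address Monte Carlo error.

**Outlook:** It remains open to find the exact leading constant in the intermediate regime, and to decide whether a single rate matrix is extremal at all times.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 1

Rescale time so that $\lambda=1$ and $t=\tau$, and write $L=\log S$. By (2), it suffices to bound $\eta(q_\tau)$. In the middle range $L/4\le\tau\le L$ we use
$$\alpha=2\sqrt{\tau/L},\qquad\rho=2/\alpha-1,\qquad\kappa=1-\rho^2,\qquad D=(\alpha-1)(2-\alpha)\sqrt\tau.$$
Then $L=\tau(1+\rho)^2$ and $\rho\le2-\alpha\le2\rho$. Moreover,
$$(1+D)^\alpha\,\Psi=e^{-(\alpha-1)^2L}=e^{-\tau(1-\rho)^2}=\big(S^{1-1/\alpha}e^{-\kappa\tau}\big)^\alpha.\tag{6}$$

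**Part (a).** Outside the middle range, the claim follows from $\eta\le1$ and (4). Within it, set $C_0=132^2$ and $D_0=(1152\,C_0)^{1/4}$.

*Case $D<D_0$.* It suffices to show $\eta\le Ce^{-(\alpha-1)^2L}$. If $\alpha\le3/2$, then $(\alpha-1)^2L\le4(\alpha-1)^2\tau\le16D_0^2$, so $\eta\le1$ suffices. If $\alpha\ge3/2$, then
$$L-2\tau+(\alpha-1)^2L=\tfrac12(2-\alpha)^2L\le8D_0^2,$$
so (4) suffices.

*Case $D\ge D_0$.* We apply Proposition 1 with
$$\beta=(\kappa\tau)^{-1/2},\qquad b=\frac1{2\rho\sqrt\tau},\qquad\delta=C_0\Psi.$$
Since $\kappa\ge\alpha-1$ and $2\rho\ge2-\alpha$, both $\beta$ and $b$ are at most $1/D\le1/2$. Also $(\alpha-1)^2L\ge(\alpha-1)^2\tau\ge D^2/(4\rho^2)$. Using $e^{-v}\le2/v^2$, we get
$$\delta^\rho\le C_0e^{-D^2/(4\rho)}\le\frac{32C_0\rho^2}{D^4}\le\frac{\rho^2}{36}.$$
So the hypotheses hold.

On mean-zero functions, the spectrum of $K$ lies in $[1,\infty)$, to the right of the wedge $z(y)=\kappa-1/\tau+b|y|+\mathrm iy$. Cauchy's formula, with $y$ increasing, gives
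$$e^{-\tau K}f_x=\frac1{2\pi\mathrm i}\int e^{-\tau z}(K-z)^{-1}f_x\,dz.$$
Furthermore,
$$\frac1{2\pi}\int|e^{-\tau z}|\,|dz|=\frac{\sqrt{1+b^2}}{\pi b\tau}\,e^{1-\kappa\tau}\le\frac{2\rho}{\sqrt\tau}\,e^{-\kappa\tau}.$$
By the triangle inequality, Proposition 1, (6) and $D\ge2$,
$$\|e^{-\tau K}f_x\|_{(\delta)}\le\frac{44\,S^{1-1/\alpha}e^{-\kappa\tau}}{(\alpha-1)\rho\sqrt\tau\,\delta^{1/\alpha}}\le\frac{88(1+D)}D\Big(\frac\Psi\delta\Big)^{1/\alpha}\le132\,C_0^{-1/\alpha}\le1.$$
Hence $\mathbb E_\pi N(|e^{-\tau K}f_x|)\le\delta$, and (4) gives $\eta\le4C_0\Psi$.

**Part (b).** Let $\eta^*(\tau)$ be the supremum of $\eta(q_\tau)$ over symmetric rate matrices on $S$ states with gap at least one. By data processing, $\eta(q_\tau)$ is nonincreasing in $\tau$. In particular, slowing a chain until its gap is exactly one cannot decrease $\eta$. It therefore suffices to prove $\eta^*\ge c\Psi$, and the range $\tau<L/4$ follows from the case $\tau=L/4$.

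For the uniform rate matrix $\mathbf 1\mathbf 1^T/S-\mathrm{id}$, put $v=(1-e^{-\tau})/S$. Then (3) gives
$$\eta(q_\tau)\ge\big(\sqrt{v+e^{-\tau}}-\sqrt v\big)^2\ge\frac{e^{-2\tau}}{4(1/S+e^{-\tau})}.$$
This is at least $\Psi/8$ when $\tau\ge L$. By monotonicity, it also gives
$$\eta^*(\tau)\ge\frac1{8S}\qquad(\tau\le L).\tag{7}$$

In the middle range, set
$$\varepsilon=\min\{\tfrac12,(c_1/12)^2\},\qquad V=\varepsilon S\Psi<S,\qquad\Delta=\alpha\log(1+D)+\log(1/\varepsilon).$$
If $V<1$, then (7) gives $\eta^*\ge\varepsilon\Psi/8$. If $\tau<1$ or $\Delta>\sqrt\tau$, then $\tau$ is bounded by a universal constant, because $D\le\sqrt\tau$. The same is then true of $S\le e^{4\tau}$, and (7) again suffices.

In the remaining case, (6) gives $\log V=4\rho\tau-\Delta$. So Proposition 2 applies with $s=\rho-\Delta/(4\tau)\in[0,1]$. We have
$$1+s(1-s)\sqrt\tau\le\tfrac54+\rho(1-\rho)\sqrt\tau\le2(1+D)$$
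and
$$\frac SV\,e^{-\tau(1-s)^2}=e^{\tau(1+\rho)^2-\tau(1+s)^2}=e^{\Delta/\alpha-\Delta^2/(16\tau)}\ge e^{-1/16}\varepsilon^{-1/2}(1+D).$$
Therefore
$$q_\tau(A|x)\ge\frac{c_1}{3\sqrt\varepsilon}\,\frac VS\ge\frac{4V}S.$$
The uniform distribution is stationary, so some $x'$ has $q_\tau(A|x')\le V/S$. Since $H^2(\mu,\nu)\ge(\sqrt{\mu(A)}-\sqrt{\nu(A)})^2$, (3) yields $\eta^*\ge V/(2S)=\varepsilon\Psi/2$. ∎

### A.2 Proof of Corollary 1

Let $h(q)\in[0,1]$ be the left side of (3), so that $h(q)\asymp\eta(q)$. The affinity $1-H^2/2$ is multiplicative over product measures, and the pair of inputs can be chosen separately in each coordinate. Hence
$$h(q)=1-\prod_k\big(1-h(q^{(k)}_{t_k})\big)\asymp\min\Big\{1,\sum_kh(q^{(k)}_{t_k})\Big\}.$$
Applying Theorem 1 to each factor proves the first claim.

For the second, $\alpha=\frac32+O(\log L/L)$, so $(1+D)^\alpha\asymp L^{3/4}$. Taylor expansion at $\tau=\frac9{16}L$ gives
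$$(2\sqrt\tau-\sqrt L)^2=\tfrac14L-\tfrac34\log L+\tfrac43\ell+o(1).$$
Thus $d\,\Psi\asymp e^{-4\ell/3}$. ∎

### A.3 Proof of the Resolvent Estimate in Proposition 1

For $r\ge0$, define
$$\phi(r)=\int_0^r\min\{1,v^{\alpha-2}\}\,dv,\qquad\psi_0(r)=\int_0^r\sqrt{\phi'(v)}\,dv,$$
$$\psi(r)=\psi_0(r)-\tfrac{\rho^2}4\min\{r,1\},\qquad\gamma(r)=\tfrac\pi6\min\{r,1\}^\rho.$$
Then $\phi(r)\le r^{\alpha-1}/(\alpha-1)$ and $0\le\psi\le\psi_0\le r$. By Cauchy-Schwarz, $\psi_0^2\le r\phi$. For $v=re^{\mathrm i\chi}\in\mathbb C$, put
$$\Phi(v)=\phi(r)e^{\mathrm i\chi},\qquad\Gamma(v)=\psi(r)\big(e^{\mathrm i\chi}\cos\gamma(r),\ \sin\gamma(r)\big)\in\mathbb C\times\mathbb R.$$
We will test the resolvent equation against $\Phi$ and apply the Poincaré inequality to $\Gamma$.

**Lemma 1.** *For $v,v_0,v_1\in\mathbb C$, $r=|v|$ and either choice of sign,*
$$|\Gamma(v)|^2\ge\kappa\,r\phi(r)+\tfrac{\rho^2}2N(r),\tag{8}$$
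$$\big|\Gamma(v)-(1-\tfrac{\rho^2}4)(v,0)\big|\le N(r)^{(1+\rho)/2}+2N(r),\tag{9}$$
$$\mathrm{Re}\Big[(1\pm\mathrm ib)(v_1-v_0)\overline{(\Phi(v_1)-\Phi(v_0))}\Big]\ge(1-\beta^2)\,|\Gamma(v_1)-\Gamma(v_0)|^2.\tag{10}$$

*Proof.* For $r\le1$ we have $\psi_0^2-\kappa r\phi=\rho^2r^2$. For $r\ge1$,
$$\phi=\frac{r^{\alpha-1}-(2-\alpha)}{\alpha-1},\qquad\psi_0=\frac2\alpha r^{\alpha/2}-\rho.$$
The terms in $r^\alpha$ cancel, and $r^{\alpha/2}\le1+\frac\alpha2(r-1)$ gives
$$\psi_0^2-\kappa r\phi=\rho^2+\frac{4\rho}\alpha(r-r^{\alpha/2})\ge\rho^2(2r-1).$$
Thus $\psi_0^2\ge\kappa r\phi+\rho^2N$ for all $r$. Since $|\Gamma|^2=\psi^2\ge\psi_0^2-\frac{\rho^2}2r\min\{r,1\}$ and $r\min\{r,1\}\le N(r)$, we obtain (8).

The left side of (9) is at most $r\gamma(r)\le r^{1+\rho}$ for $r\le1$, and at most $2r\le2N(r)$ for $r\ge1$. This proves (9).

For (10), assume $v_0\ne v_1$. Let $v=re^{\mathrm i\chi}$ move from $v_0$ to $v_1$ with constant velocity in unit time, and denote time derivatives by dots. The maps $\Phi,\Gamma$ are Lipschitz, and they are smooth along the segment except at the finitely many points where $r\in\{0,1\}$. With $X=\dot r$, $Y=r\dot\chi$ and $\omega=\phi/r$,
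$$W:=\mathrm{Re}\big[(1\pm\mathrm ib)\,\dot v\,\overline{\dot\Phi}\big]=\phi'X^2+\omega Y^2\pm b(\omega-\phi')XY,$$
$$|\dot\Gamma|^2=(\psi'^2+\psi^2\gamma'^2)X^2+(\psi/r)^2\cos^2\!\gamma\;Y^2.$$

If $r<1$, then $\phi'=\omega=1$ and $r\gamma'\le\pi\rho/6$. So
$$|\dot\Gamma|^2\le(1-\rho^2/4)^2(1+\rho^2/3)(X^2+Y^2)\le X^2+Y^2=W.$$

If $r>1$, then $\gamma=\pi/6$, so $|\dot\Gamma|^2\le\phi'X^2+\frac34\omega Y^2$. Concavity of $\phi$ and the bound $\phi\le r^{\alpha-1}/(\alpha-1)$ give $\alpha-1\le\phi'/\omega\le1$. Therefore
$$0\le\omega-\phi'\le\frac{2-\alpha}{\sqrt{\alpha-1}}\sqrt{\omega\phi'}=\frac{2\rho}{\sqrt\kappa}\sqrt{\omega\phi'}.$$
The cross term in $W$ is thus at most $\beta\sqrt{\omega\phi'}\,|XY|\le\beta^2\phi'X^2+\frac14\omega Y^2$ in absolute value.

In both cases, $W\ge(1-\beta^2)|\dot\Gamma|^2$. Since $\dot v$ is constant, $\int_0^1W$ equals the left side of (10). The inequality $\int_0^1|\dot\Gamma|^2\ge|\int_0^1\dot\Gamma|^2$ finishes the proof. ∎

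*Proof of Proposition 1.* Let $u=(K-z)^{-1}f_x$, which is nonzero and has mean zero. The wedge is at distance at least $\rho^2/\sqrt{1+b^2}\ge\rho^2/\sqrt2$ from $[1,\infty)$. Hence
$$\|u\|_\infty\le\sqrt S\,\|u\|_2\le\sqrt2\,S/\rho^2.\tag{11}$$
Put $k=\|u\|_{(\delta)}$, $v=u/k$ and $r=|v|$. Then $\mathbb E_\pi N(r)=\delta<1$.

Since $\mathbb E_\pi v=0$, (9) and Jensen's inequality give
$$|\mathbb E_\pi\Gamma(v)|^2\le\big(\delta^{(1+\rho)/2}+2\delta\big)^2\le9\delta^{1+\rho}\le\rho^2\delta/4.$$
Consider the Dirichlet form
$$\mathcal E(v,w)=\mathbb E_\pi[(Kv)\bar w]=\tfrac12\sum_{i\ne j}\pi(i)R_{ji}\,(v(i)-v(j))\overline{(w(i)-w(j))},$$
summed over coordinates for vector-valued functions. The Poincaré inequality and (8) give
$$\mathcal E(\Gamma(v),\Gamma(v))\ge\mathbb E_\pi|\Gamma(v)|^2-|\mathbb E_\pi\Gamma(v)|^2\ge\kappa\,\mathbb E_\pi[r\phi(r)]+\rho^2\delta/4.\tag{12}$$

On the other hand, $Kv=zv+f_x/k$ implies
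$$\mathcal E(v,\Phi(v))=z\,\mathbb E_\pi[r\phi(r)]+k^{-1}\mathbb E_\pi\big[f_x\overline{\Phi(v)}\big].$$
Choose the sign in (10) to be that of $y$, so that $\mathrm{Re}[(1\pm\mathrm ib)z]=(1-\beta^2)\kappa$. Summing (10) over the edges yields
$$(1-\beta^2)\,\mathcal E(\Gamma(v),\Gamma(v))\le(1-\beta^2)\kappa\,\mathbb E_\pi[r\phi(r)]+\frac{\sqrt2}k\,\mathbb E_\pi[|f_x|\phi(r)].$$
On inserting (12), the terms containing $\kappa$ cancel. Using $\beta\le\frac12$, $\|f_x\|_1\le2$ and (11), we are left with
$$\frac3{16}\rho^2\delta\le\frac{2\sqrt2}{k(\alpha-1)}\Big(\frac{\sqrt2\,S}{k\rho^2}\Big)^{\alpha-1}.$$
Thus $k^\alpha\le22\,S^{\alpha-1}/((\alpha-1)\rho^{2\alpha}\delta)$. Taking $\alpha$-th roots, and using $22/(\alpha-1)\ge1$, proves the claim. ∎

### A.4 Construction for Proposition 2

**The chain.** Fix integers $n>a\ge1$ with $2an<S$. Partition the states into blocks $B_a,\dots,B_{n+2}$ of sizes $m_j$, where
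$$m_a=\dots=m_n=1,\qquad m_{n+1}=an,$$
and $B_{n+2}$ contains the remaining states. The set $A=B_a\cup\dots\cup B_{n+1}$ has at most $2an$ elements. Define the strictly decreasing sequence
$$h_a=\sqrt a,\qquad h_j=\sqrt j-\sqrt{j-1}\quad(a<j\le n+1),\qquad h_{n+2}=0.$$
For $a\le j\le n+1$, put
$$J_j=\sum_{i=a}^jm_ih_i,\qquad g_j=\frac{J_j}{h_j-h_{j+1}}.$$
Note that $J_j=\sqrt j$ for $a\le j\le n$, and that $1/(3\sqrt n)\le h_{n+1}\le1/(2\sqrt n)$.

Join each state of $B_j$ to each state of $B_{j+1}$ with symmetric rate $g_j/(m_jm_{j+1})$. Join distinct states of the same block with rate one. The block index is then a birth-and-death chain, and on block-constant functions
$$m_j(Ku)_j=g_j(u_j-u_{j+1})-g_{j-1}(u_{j-1}-u_j),\tag{13}$$
with $g_{a-1}=g_{n+2}=0$.

By (13), $(Kh)_j=h_j$ for $j\le n+1$. As $h$ is positive there, the Perron-Frobenius theorem shows that the smallest eigenvalue of the block chain killed at $n+2$ is one. Consequently, every real block-constant $u$ satisfies
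$$\mathcal E(u,u)\ge\mathbb E_\pi(u-u_{n+2})^2\ge\mathrm{Var}_\pi u.$$
The block-constant functions form an invariant subspace, and so does their orthogonal complement. On that complement, the edges within blocks alone give $\mathcal E(u,u)\ge\mathbb E_\pi u^2$. So the gap of the full chain is at least one.

Start the chain at the state $x\in B_a$. Let $T$ be the hitting time of $B_{n+2}$, and let $M(z)=\mathbb Ee^{zT}$. Clearly $q_\tau(A|x)\ge\mathbb P(T>\tau)$. We use two published facts.

- A finite birth-and-death chain with positive rates, started at one end and absorbed at the other, has an absorption time distributed as a sum of independent exponentials. Their rates $\mu_i$ are the eigenvalues of minus the killed generator (Fill, 2009, Theorem 1.1). Here $\min_i\mu_i=1$.
- A real random variable with a log-concave density and variance $\sigma^2$ exceeds its mean with probability at least $1/e$. Its density at the mean is at least $1/(8\sigma)$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

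**Lemma 2.** *For every $\tau\ge1$ there is $\zeta\in[\tau^{-1/2},1]$ such that, with $z=1-\zeta^2$,*
$$\mathbb P(T>\tau)\ge\frac{e^{-z\tau}M(z)}{8e\,(1+z\sqrt\tau/\zeta)}.$$

*Proof.* A sum of independent exponentials has a log-concave density. So if $\mathbb ET\ge\tau$, we may take $\zeta=1$.

Otherwise, choose $z\in(0,1)$ with $\sum_i(\mu_i-z)^{-1}=\tau$. Then $\zeta^{-2}=(1-z)^{-1}\le\tau$. Under the tilted law $d\tilde{\mathbb P}=e^{zT}d\mathbb P/M(z)$, the time $T$ is a sum of independent exponentials with rates $\mu_i-z$. It has mean $\tau$ and variance
$$\sigma^2=\sum_i(\mu_i-z)^{-2}\le\tau/\zeta^2.$$
A log-concave density has a nondecreasing hazard rate, so the tilted hazard rate is at least $1/(8\sigma)$ on $[\tau,\infty)$. Given $T>\tau$, the excess $T-\tau$ is therefore stochastically dominated by an exponential variable of mean $8\sigma$. Hence
$$\mathbb P(T>\tau)=e^{-z\tau}M(z)\,\tilde{\mathbb E}\big[e^{-z(T-\tau)};T>\tau\big]\ge\frac{e^{-z\tau}M(z)}{e\,(1+8z\sigma)}.\qquad∎$$

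**Lemma 3.** *For all $\zeta\in(0,1]$,*
$$M(1-\zeta^2)\ge\frac{c\,\sqrt{an}\;n^{-\zeta/2}}{\zeta^2(1+\zeta a)\big(1+a^{-1}\min\{1/\zeta,\log n\}\big)}.$$

*Proof.* Let $z=1-\zeta^2$ and $u_j=\sqrt a\,\mathbb E_je^{zT}/M(z)$, where $\mathbb E_j$ refers to a start in $B_j$. Then $u_a=h_a$, $u_{n+2}=\sqrt a/M(z)$, and $(Ku)_j=zu_j$ for $j\le n+1$. With $I_j=\sum_{i=a}^jm_iu_i$, summing (13) gives $g_j(u_j-u_{j+1})=zI_j$.

For $a\le j\le n+1$, define
$$w_j=I_j/J_j,\qquad F_j=u_{j+1}J_j-h_{j+1}I_j,\qquad\nu_j=J_j(h_j-h_{j+1}),$$
and set $F_{a-1}=0$. Then $w_a=1$ and $F_{j-1}=u_jJ_j-h_jI_j$. It follows that
$$F_j-F_{j-1}=\zeta^2\nu_jw_j\quad(j\le n+1),\qquad w_{j+1}-w_j=\frac{m_{j+1}F_j}{J_jJ_{j+1}}\quad(j\le n).\tag{14}$$
In particular, all $w_j$ and $F_j$ are nonnegative. The weights satisfy $\nu_a\le a$, $\nu_{n+1}\le\frac12+\frac a4\le a$, and
$$\nu_j=\sqrt j\,\big(2\sqrt j-\sqrt{j-1}-\sqrt{j+1}\big)=\frac1{4j}+O(j^{-3})\qquad(a<j\le n).$$

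Put $G_j=w_j+2F_{j-1}/\zeta$. By (14), $F_a\le\zeta^2a$ and $w_{a+1}\le2$, so $G_{a+1}\le2(1+\zeta a)$. For $a<j<n$,
$$G_{j+1}-G_j\le\frac{F_{j-1}+\nu_jw_j}j+2\zeta\nu_jw_j\le\Big(\frac\zeta{2j}+\frac C{j^2}\Big)G_j.$$
Thus $G_j\le C(1+\zeta a)j^{\zeta/2}$ for $a<j\le n$. At the last step, $J_{n+1}\ge m_{n+1}h_{n+1}$ gives $w_{n+1}\le w_n+3F_n\le CG_n$. Hence
$$w_j\le C(1+\zeta a)j^{\zeta/2}\qquad(a\le j\le n+1).$$

Now sum the first relation in (14), using $\sum_{j=2}^nj^{\zeta/2-1}\le n^{\zeta/2}\min\{2/\zeta,\log n\}$. This gives
$$F_{n+1}\le C\zeta^2(1+\zeta a)\,n^{\zeta/2}\big(a+\min\{1/\zeta,\log n\}\big).$$
Finally, $F_{n+1}=\sqrt a\,J_{n+1}/M(z)$ and $J_{n+1}\ge a\sqrt n/3$, which proves the lemma. ∎

*Proof of Proposition 2.* Let $V_0$ be a large universal constant. If $V\le V_0$, take the uniform rate matrix and $A=\{x\}$. Then $q_\tau(A|x)\ge e^{-\tau}\ge V_0^{-1/2}e^{-\tau(1-s)^2}$.

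If $V>V_0$, use the chain above with
$$a=\big\lceil\min\{1/s,\log V\}\big\rceil,\qquad n=\lfloor V/(2a)\rfloor.$$
Since $a\le2\log V$, a large enough $V_0$ ensures $n>a$ and $V/4\le an\le V/2$. In particular, $|A|\le V$. Also $a\le2\min\{1/s,4s\tau\}\le4\sqrt\tau$.

Take $\zeta$ and $z$ from Lemma 2, and put $\xi=1+\sqrt\tau\,|\zeta-s|$. Since $\log V=4s\tau$,
$$e^{-z\tau}\sqrt{an}\;n^{-\zeta/2}\ge\tfrac12e^{-z\tau}V^{(1-\zeta)/2}=\tfrac12e^{-\tau(1-s)^2}e^{(\xi-1)^2}.$$
The denominators in Lemmas 2 and 3 satisfy
$$\zeta^2(1+z\sqrt\tau/\zeta)\le1+2\zeta(1-\zeta)\sqrt\tau\le2\xi\big(1+s(1-s)\sqrt\tau\big),$$
$$1+\zeta a\le1+sa+|\zeta-s|\,a\le4\xi,$$
$$1+a^{-1}\min\{1/\zeta,\log n\}\le1+\max\{1,s/\zeta\}\le2\xi,$$
where the last step uses $\zeta\ge\tau^{-1/2}$. Combining these estimates,
$$q_\tau(A|x)\ge\mathbb P(T>\tau)\ge c\,\frac{e^{(\xi-1)^2}}{\xi^3}\cdot\frac{e^{-\tau(1-s)^2}}{1+s(1-s)\sqrt\tau}.$$
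Since $\inf_{\xi\ge1}e^{(\xi-1)^2}/\xi^3>0$, the proposition follows. ∎
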